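# On the propagation of noise in the iterated Tikhonov method for linear ill-posed equations in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of the *nonstationary iterated Tikhonov* (nIT) method in Banach spaces are known to depend continuously on the data. We determine the worst-case modulus of this continuity for operators from $L^p$ to $L^r$, $1<p,r<\infty$, when penalty and data term are the $p$-th and $r$-th powers of the norms. For fixed Lagrange multipliers, the $k$-th iterate is Hölder continuous on bounded sets with an explicit exponent $\alpha_1\theta^{k-1}$. Examples in sequence spaces show that this exponent is optimal for all $p,r,k$. One has $\theta<1$ unless $p=2$, $r=2$ or $p<2<r$. For the quadratic penalty with a nonnegativity constraint and data in $\ell^r$, $1<r<2$, we construct two further problems: (i) one in which no range-relaxed choice of multipliers avoids the geometric decay of the exponent; (ii) one in which, along a sequence $\delta\to0$, noise of size $\delta$ is amplified to a fixed size in $O(\ln\ln(1/\delta))$ steps by multipliers of bounded sum.

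## 1. Introduction

This article asks how strongly the nIT method can amplify an error in the data. We consider the equation

$$Ax=y,\qquad \|y^\delta-y\|\le\delta, \tag{1}$$

where $A:X\to Y$ is a bounded linear operator between Banach spaces and only $y^\delta$ is available. Each step of the method minimizes a Tikhonov functional whose penalty is the Bregman distance to the previous iterate.

Machado, Margotti and Leitão [1], extending [2], allow any Lagrange multiplier which brings the next residual into a prescribed range. Their regularization theorem rests on a stability result [1, Theorem 4.8]: for fixed $k$, the noisy iterates approach noiseless ones along subsequences as $\delta\to0$. The analysis of Jin and Zhong [3] for *a priori* multipliers uses a similar statement. Neither result provides a rate.

Rates are available when $Y$ is a Hilbert space. For the quadratic penalty the propagated noise is at most $\delta(\lambda_1+\dots+\lambda_k)^{1/2}$, where the $\lambda_j$ are the multipliers [4]. For other penalties the dual iteration is a proximal point method, hence nonexpansive [5]; see [6] for a noise estimate under box constraints.

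A single minimization has also been studied. See [7,8] for the continuity of metric projections, [9] for estimates in the symmetric Bregman distance, and [10] for Lipschitz and $1/(p-1)$-Hölder estimates with $L^p$ penalties. Composing one-step Hölder estimates gives exponents that deteriorate with $k$. For Hilbert data spaces this deterioration is an artefact of the argument. We know of no earlier work deciding whether it can really occur.

### 1.1. Main results: presentation and interpretation

Write $q'=q/(q-1)$ and $\theta_q=\min\{q'/2,\,2/q'\}$. For $X=L^p$ with penalty $\|x\|^p/p$, and $Y=L^r$ with data term $\|Ax-y\|^r/r$, put

$$\alpha_k=\frac{\min\{r,2\}}{\max\{p,2\}}\,\theta^{k-1},\qquad 
\theta=\begin{cases}1,& p\le2\le r,\\ \max\{\theta_p,\theta_r\},&\text{otherwise.}\end{cases} \tag{2}$$

1. Noisy and exact iterates with the same multipliers differ by $O(\delta^{\alpha_k})$ (Theorem 4.1). The estimate is uniform over the multipliers allowed in [1] (Corollary 4.2).
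2. The exponent is optimal for all $p,r,k$. For given $p,r$, one problem in sequence spaces shows this for all $k$ and a dense $G_\delta$ set of multiplier sequences (Theorem 5.1). For $p=r=4/3$, each step can halve the number of digits on which the two iterations agree.
3. For the nonnegative quadratic penalty and $Y=\ell^r$, $r<2$, the optimal exponent is $\frac r2(2/r')^{k-1}$. In our example, every admissible choice of multipliers suffers this loss (Theorem 5.2). At a small fixed noise level, the Hölder exponent of the final reconstruction is then bounded by a multiple of a positive power of $\delta$ (Corollary 5.3).
4. For the same penalty and data space, there is a problem whose propagated noise does not tend to zero uniformly over multipliers of bounded sum (Theorem 6.1).

The lower bounds use specially constructed operators and initial values, and they hold along sequences of perturbations. They do not contradict the convergence of the reconstructions as $\delta\to0$.

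### 1.2. Outline of the article

Section 2 collects inequalities for duality mappings, and Section 3 recalls the method. The upper bounds are proved in Section 4 and their optimality in Section 5. Section 6 treats multipliers of bounded sum. Section 7 contains final remarks.

## 2. Background material

All spaces are real. For a convex $f$ and $\xi\in\partial f(x)$, the Bregman distance is $D_\xi f(\tilde x,x)=f(\tilde x)-f(x)-\langle\xi,\tilde x-x\rangle$. The duality mapping $J_q$ is the subdifferential of $\|\cdot\|^q/q$. On $L^q$ it acts pointwise by $J_qv=|v|^{q-1}\operatorname{sign}v$.

We write $\lesssim$ and $\asymp$ for one- and two-sided bounds up to constants. For real numbers we use the elementary estimates

$$|J_qv-J_qw|\asymp(|v|+|w|)^{q-2}|v-w|\qquad(v\neq w), \tag{3}$$

$$|J_q(v+w)-J_q(v-w)|\le2|w|^{q-1}\qquad(1<q\le2). \tag{4}$$

**Definition 2.1.** Let $0<a\le\frac12$ and $0\le\bar a\le\frac12$. A monotone operator has *type* $(a,\bar a)$ if, on each bounded subset of its graph, the differences $(\Delta x,\Delta\xi)$ of two points satisfy

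$$\|\Delta x\|\lesssim\langle\Delta\xi,\Delta x\rangle^{a},\qquad \|\Delta\xi\|\lesssim\langle\Delta\xi,\Delta x\rangle^{\bar a}.$$

For $\bar a=0$ the second condition is void. Thus the subdifferential of a strongly convex functional, such as the $L^2+TV$ penalty, has type $(\frac12,0)$.

**Lemma 2.2.** *On any $L^q$ space, $1<q<\infty$, the mapping $J_q$ has type $(1/\max\{q,2\},\,1/\max\{q',2\})$.*

**Proof.** For $q\ge2$, (3) gives $\|v-w\|^q\lesssim\langle J_qv-J_qw,v-w\rangle$. For $q<2$, combine (3) with Hölder's inequality in the form

$$\|v-w\|^2\le\big\||v|+|w|\big\|^{2-q}\int(|v|+|w|)^{q-2}|v-w|^2.$$

This proves the first condition. The second is the first one for $J_{q'}=J_q^{-1}$. ∎

## 3. The nIT method

Fix $r>1$. The following assumptions hold throughout.

- **(A.1)** $X$ and $Y$ are reflexive, and $Y$ is smooth.
- **(A.2)** $f:X\to(-\infty,\infty]$ is proper, lower semicontinuous and strictly convex, and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
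- **(A.3)** $\partial f$ has type $(a,\bar a)$, and $J_r:Y\to Y^*$ has type $(b,\bar b)$ with $\bar b>0$.

Given $\xi_0\in\partial f(x_0)$, any data $y\in Y$ and positive multipliers $\lambda=(\lambda_k)$, the iterate $x_k=x_k(y,\lambda)$ minimizes

$$\frac{\lambda_k}{r}\|Ax-y\|^r+D_{\xi_{k-1}}f(x,x_{k-1}).$$

The pair $(x_k,\xi_k)$ is the unique solution of

$$\xi_k\in\partial f(x_k),\qquad \xi_k=\xi_{k-1}-\lambda_kA^*j_k,\qquad j_k:=J_r\rho_k,\quad \rho_k:=Ax_k-y. \tag{5}$$

We put $\Lambda_k=\lambda_1+\dots+\lambda_k$ and $\Lambda_0=0$.

Comparing the value of the functional at $x_k$ and $x_{k-1}$ shows that $\|\rho_k\|$ is nonincreasing. Comparing with $x_0$ and using (A.2) shows inductively that $(x_k,\xi_k)$ stays bounded when $\|A\|,\|y\|,\lambda_1,\dots,\lambda_k$ do. In finite dimensions, boundedness and uniqueness in (5) imply that $(x_k,\xi_k)$ depends continuously on $\lambda$.

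Let $0<\eta_0\le\eta_1<1$ and $\tau>1$. Following [1, Definition 4.7], a run with data $y^\delta$ is called *admissible* if its residual norms $R_k$ satisfy

$$\eta_0(R_{k-1}-\delta)\le R_k-\delta\le\eta_1(R_{k-1}-\delta) \tag{6}$$

and it stops at the first index $k_*$ with $R_{k_*}\le\tau\delta$.

**Lemma 3.1.** *Let $y=Ax^\dagger$ with $f(x^\dagger)<\infty$, let $R:=\|Ax_0-y\|>0$, and let $\|y^\delta-y\|\le\delta\le R/4$. There are constants $M_k$, independent of $\delta$ and $y^\delta$, such that every admissible run has $1/M_k\le\lambda_k\le M_k$ for $1\le k\le k_*$.*

**Proof.** By (6), $R_k-\delta\ge\eta_0^kR/2$. Put $D_k=D_{\xi_k}f(x^\dagger,x_k)$. As in [1, Proposition 4.3], the three points identity gives

$$D_{k-1}-D_k\ge\lambda_k\langle j_k,Ax_k-y\rangle\ge\lambda_kR_k^{r-1}(R_k-\delta)\geq 0.$$

Hence $\lambda_k\le D_0(\eta_0^kR/2)^{-r}$, and so each $(x_k,\xi_k)$ is bounded. Next,

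$$\langle\xi_k-\xi_{k-1},x_k-x_{k-1}\rangle=\lambda_k\langle j_k,\rho_{k-1}-\rho_k\rangle\le\lambda_kR_0^r,$$

so $\|x_k-x_{k-1}\|\lesssim\lambda_k^a$. The lower bound for $\lambda_k$ now follows from

$$\|A\|\,\|x_k-x_{k-1}\|\ge R_{k-1}-R_k\ge(1-\eta_1)\eta_0^{k-1}R/2.\qquad∎$$

## 4. Stability analysis

For $0<\varepsilon\le1$ define

$$\theta=\max\Big\{\frac{\bar a}{1-a},\ \frac{\bar b}{1-a},\ \frac{\bar b}{1-b}\Big\},\qquad 
\alpha_k=\frac{a\,\theta^{k-1}}{1-\bar b},\qquad e_k=\varepsilon^{\theta^{k-1}/(1-\bar b)}. \tag{7}$$

Then $0<\theta\le1$, $\varepsilon=e_1^{1-\bar b}$, $e_k=e_{k-1}^\theta\ge e_{k-1}$ and $e_k^a=\varepsilon^{\alpha_k}$.

By Lemma 2.2, (7) reduces to (2) for the power penalties. For a strongly convex $f$ and $Y=L^r$, it gives $\alpha_k=1$ if $r\ge2$, and $\alpha_k=\frac r2(2/r')^{k-1}$ if $r<2$.

Let $\Delta$ denote the difference between the iterations for data $\tilde y$ and $y$, with the same multipliers and initial pair. As in the one-step theory [9], we work with symmetric Bregman distances:

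$$E_k:=\langle\Delta\xi_k,\Delta x_k\rangle+\lambda_k\langle\Delta j_k,\Delta\rho_k\rangle .$$

**Theorem 4.1 (Stability).** *Suppose that $\|A\|,\|y\|\le M$, $\|\tilde y-y\|\le M\varepsilon$ and $\lambda_1,\dots,\lambda_k\in[1/M,M]$. Then*

$$E_k\le Ce_k,\qquad \|x_k(\tilde y,\lambda)-x_k(y,\lambda)\|\le C\varepsilon^{\alpha_k},$$

*where $C$ depends only on $k,M,r,f$, the spaces and $(x_0,\xi_0)$.*

**Proof.** Both terms of $E_k$ are nonnegative and the iterates are bounded. By (A.3),

$$\|\Delta x_k\|\lesssim E_k^a,\quad\|\Delta\xi_k\|\lesssim E_k^{\bar a},\quad\|\Delta\rho_k\|\lesssim E_k^b,\quad\|\Delta j_k\|\lesssim E_k^{\bar b}. \tag{8}$$

It therefore suffices to bound $E_k$. From (5) and $\Delta\rho_k=A\Delta x_k-\Delta y$,

$$E_k=\langle\Delta\xi_{k-1},\Delta x_k\rangle-\lambda_k\langle\Delta j_k,\Delta y\rangle. \tag{9}$$

The last term is $\lesssim e_1^{1-\bar b}E_k^{\bar b}$. Since $\Delta\xi_0=0$, this settles $k=1$.

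Let $k\ge2$ and assume $E_l\lesssim e_l$ for $l<k$. Then $\Delta\xi_{k-1}=-A^*W$, where $W=\sum_{l<k}\lambda_l\Delta j_l$ satisfies $\|W\|\lesssim e_{k-1}^{\bar b}$. Up to a constant, the first term on the right of (9) is thus bounded by each of

$$e_{k-1}^{\bar a}E_k^a,\qquad e_{k-1}^{\bar b}E_k^a,\qquad e_{k-1}^{\bar b}(E_k^b+\varepsilon).$$

Use the bound that corresponds to the maximum in (7). It is at most $e_k^{1-c}E_k^c+e_k$ with $c\in\{a,b\}$. Hence $T=E_k/e_k$ satisfies $T\lesssim T^c+T^{\bar b}+1$, and $T\lesssim1$. ∎

Combining this with Lemma 3.1 gives a quantitative counterpart of [1, Theorem 4.8].

**Corollary 4.2.** *Under the hypotheses of Lemma 3.1, every admissible run, with multipliers $\lambda^\delta$, satisfies*

$$\|x_k(y^\delta,\lambda^\delta)-x_k(y,\lambda^\delta)\|\le C_k\delta^{\alpha_k}\qquad(1\le k\le k_*),$$

*where $C_k$ is independent of $\delta$, $y^\delta$ and the run.*

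The comparison sequence satisfies the exact-data version of (6) up to errors of order $\delta^{\alpha_k}$.

## 5. Optimality of the exponents

We consider two settings.

- **(P)** $X=\ell^p$, $f(x)=\|x\|^p/p$ and $Y=\ell^r$, with $1<p,r<\infty$.
- **(Q)** $X=\ell^2$, $f(x)=\|x\|^2/2$ for $x\ge0$ and $f(x)=\infty$ otherwise, and $Y=\ell^r$ with $1<r<2$.

In both, $\xi\in\partial f(x)$ means $x=S(\xi)$ coordinatewise, with $S=J_{p'}$ in (P) and $S(\xi)=\max\{\xi,0\}$ in (Q). The types are those of Lemma 2.2, except that $(a,\bar a)=(\frac12,0)$ in (Q).

A *problem* consists of a compact injective $A$, a solution $x^\dagger$ with $f(x^\dagger)<\infty$, and an initial pair $(x_0,\xi_0)$. We put $y=Ax^\dagger$ and denote by

$$\mathcal E=\{x_l(y,\lambda'):\ l\ge0,\ \lambda'\in(0,\infty)^{\mathbb N}\}$$

the set of all exact iterates, for all multipliers. Fix any $\omega:(0,1)\to(0,\infty)$ with $\omega(0+)=0$. The lower bounds have the form

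$$\operatorname{dist}\big(x_k(y+h_n,\lambda),\mathcal E\big)\ge\omega(\|h_n\|)\,\|h_n\|^{\alpha_k},\qquad 0<\|h_n\|\le2^{-n}. \tag{10}$$

**Theorem 5.1.** *In setting (P), let $\mathcal C$ be a countable set of multiplier sequences. There are a problem and a dense $G_\delta$ set $\mathcal G\supset\mathcal C$ in the product space $(0,\infty)^{\mathbb N}$ with the following property. For every $\lambda\in\mathcal G$ and $k\ge1$, some sequence $(h_n)$ satisfies (10).*

**Theorem 5.2.** *In setting (Q), there are a problem and a single sequence $(h_n)$ such that (10) holds whenever $1\le k\le n$ and $\lambda_1,\dots,\lambda_k\in[1/n,n]$.*

**Corollary 5.3.** *Take the problem of Theorem 5.2 with $\omega(t)=1/|\ln t|$, and any $0<\eta_0\le\eta_1<1$, $\tau>1$.*

1. *Let $\delta_n=\|h_n\|$. For each $k\geq 1$ and all large $n$, the $k$-th iterate of every admissible run for $(y+h_n,\delta_n)$ has distance at least $\delta_n^{\alpha_k}/|\ln\delta_n|$ from $\mathcal E$.*
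2. *Fix a sufficiently small $\delta>0$. Let $\mathcal R_\delta$ assign to each $\tilde y$ with $\|\tilde y-y\|\le\delta$ the output of some admissible run with noise level $\delta$. Then $\mathcal R_\delta$ is not Hölder continuous at $y$ with any exponent larger than $C\delta^\chi$. Here $\chi=\ln(2/r')/\ln\eta_0>0$, and $C$ is independent of $\delta$ and $\mathcal R_\delta$.*

**Proof.** By (6),

$$\eta_0^{k_*}R/2\le(\tau-1)\delta<\eta_1^{k_*-1}R.$$

In particular $k_*\to\infty$ as $\delta\to0$, so the first claim follows from Lemma 3.1 and Theorem 5.2.

For fixed $\delta$, these inequalities bound $k_*$ from above and give $\alpha_{k_*}\le C\delta^\chi$. By Lemma 3.1, (10) applies to $\mathcal R_\delta(y+h_n)$ for large $n$. Since $\mathcal R_\delta(y)\in\mathcal E$, the second claim follows. ∎

Both theorems are proved with a chain of cells that passes the perturbation on by one cell per step. Each cell is stiff while it receives the perturbation in its dual variable. It becomes soft in the next step, which releases the perturbation in the primal variable.

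### 5.1. A chain of cells

Cell $i\in\{1,\dots,d\}$ has four unknowns $x_i^+,x_i^-,v_i,w_i$. Write $x_i^\pm=m_i\pm z_i$. Given $t>0$ and couplings $\sigma_i,\beta_i\in(0,1]$, define $A$ and $y$ by declaring the components of $Ax-y$ in cell $i$ to be

$$\rho_i^\pm=v_i-w_i\pm u_i,\qquad m_i-t,\qquad v_i-t, \tag{11}$$

where $u_1=\sigma_1z_1$ and $u_i=\sigma_iz_i-\beta_{i-1}z_{i-1}$ for $i\ge2$. The matrix $A$ is invertible, its entries are bounded by $1$, and $x^\dagger=(t,\dots,t)$.

The *noisy data* are obtained by taking $u_1=\sigma_1z_1-\varepsilon$ instead. This changes $y$ by a vector of norm $2^{1/r}\varepsilon$.

Denote the dual coordinates of cell $i$ by $\mu_i\pm\zeta_i,\gamma_i,\nu_i$. We always start with $\zeta_i^0=0$, where superscripts indicate the step. At step $k$ put

$$g_i^k=\tfrac12(J_r\rho_i^+-J_r\rho_i^-),\qquad g_{d+1}^k=0,\qquad \psi_i^k=\lambda_k(J_r\rho_i^++J_r\rho_i^-).$$

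Note that $\psi_i^k=0$ whenever $v_i^k=w_i^k$. The iteration (5) reads

$$\zeta_i^k=\zeta_i^{k-1}-\lambda_k(\sigma_ig_i^k-\beta_ig_{i+1}^k), \tag{12}$$

$$\mu_i^k=\mu_i^{k-1}+\tfrac12\lambda_kJ_r(t-m_i^k), \tag{13}$$

$$\gamma_i^k=\gamma_i^{k-1}-\psi_i^k+\lambda_kJ_r(t-v_i^k),\qquad \nu_i^k=\nu_i^{k-1}+\psi_i^k. \tag{14}$$

For exact data, the problem is invariant under exchanging all $x_i^+$ with $x_i^-$. By uniqueness and induction,

$$z_i^k=\zeta_i^k=u_i^k=g_i^k=0\quad\text{for exact data and all multipliers.} \tag{15}$$

The exact iteration therefore splits into the independent systems (13) and (14), and does not depend on the couplings. Each *unknown pair* $x_i^\pm$ and each *residual pair* $\rho_i^\pm$ has a common exact value, namely $m_i$ and $v_i-w_i$, respectively.

Put $q=r$ for a residual pair, and $q=p$ for an unknown pair in (P). Given $s\ge1$, let $j=s$ if $q\ge2$, and $j=s-1$ if $q<2$. We say that the pair *switches at step $s$* if its exact value is zero at step $j$ and nonzero at the other of the steps $s-1,s$. For an unknown pair we also require a nonzero value at every step other than $j$.

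In (Q), an unknown pair *switches at step $s$* if its exact $\mu^k$ is negative for $k<s$ and positive for $k\ge s$.

Fix $N\ge1$. In (P), let $K\subset(0,\infty)^N$ be a single point. In (Q), let $K\subset(0,\infty)^N$ be a compact set with

$$\max_K\Lambda_{s-1}<\min_K\Lambda_s\qquad(1\le s\le N). \tag{16}$$

Append a fixed $\lambda_{N+1}$, so large that (16) also holds for $s=N+1$.

**Lemma 5.4.** *Prescribe a step $s\in\{1,\dots,N+1\}$ for each pair. There is an initial vector $\xi_0$, tending to zero with $t$, such that every pair switches at its prescribed step for all $\lambda\in K$.*

**Proof.** We drop the cell index. In (13), $m^{k-1}<t$ implies $m^k<t$: otherwise $\mu^k\le\mu^{k-1}$, which gives $m^k\le m^{k-1}$. So $\mu^k$ increases strictly once $m<t$.

In (P), prescribe $\mu^j=0$, respectively $\gamma^j=\nu^j=0$. Solve (13) or (14) backwards, which is explicit. The resulting initial values tend to zero with $t$. Also $\mu^k<0$ for $k<j$ and $\mu^k>0$ for $k>j$.

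For the residual pair, if $j\ge1$ then $\nu^{j-1}=0$ and $\gamma^{j-1}<0$, so $v^{j-1}\ne w^{j-1}$. If $v^{j+1}=w^{j+1}$, then $\nu^{j+1}=0$, so both values vanish. But then (14) gives $\gamma^{j+1}>0$, a contradiction.

In (Q), choose $T$ strictly between the two sides of (16). Take $\mu^0=-\frac12Tt^{r-1}$, respectively $\gamma^0=-Tt^{r-1}$ and $\nu^0=0$. For $k<s$ the primal variables vanish, and

$$\mu^k=\tfrac12(\Lambda_k-T)t^{r-1}<0,\qquad\text{respectively}\qquad \gamma^k=(\Lambda_k-T)t^{r-1}<0,\quad\nu^k=0.$$

If $\mu^s\le0$, then $m^s=0$ and the same formula gives $\mu^s>0$, a contradiction. Likewise $v^s=w^s$ would force $v^s=0$ and $\gamma^s>0$. ∎

### 5.2. Amplification along the chain

If $\theta<1$, take $d=N$. Let the unknown pair of cell $i$ switch at step $i$, and its residual pair at step $\max\{i,2\}$. If $\theta=1$, which occurs only in (P), take $d=1$ with switching steps $N$ and $N+1$, respectively. Choose

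$$\beta_i=e_i^{1-a-\bar b},\qquad\sigma_1=\beta_1,\qquad\sigma_i=e_i^{1-a}\,e_{i-1}^{-\bar b}\quad(i\ge2).$$

The three quotients defining $\theta$ give

$$e_i^{1-a}\le e_{i-1}^{\bar a},\qquad \sigma_i\le1,\qquad\sigma_i\le e_i^{b-a}\qquad(i\ge2). \tag{17}$$

**Lemma 5.5.** *For small $\varepsilon$, the noisy iteration satisfies $|z_d^N|\gtrsim\varepsilon^{\alpha_N}$, uniformly for $\lambda\in K$.*

**Proof.** All constants are independent of $\varepsilon$ and $\lambda\in K$, and $o(\cdot)$ refers to $\varepsilon\to0$.

*Step 1: local estimates.* Theorem 4.1 gives $E_k\lesssim e_k$. Hence $|z_i^k|\lesssim e_k^a$ and $|g_i^k|\lesssim e_k^{\bar b}$. By (8) and (5), all noisy quantities, including $\xi_k$, tend to the exact ones. We claim that pairs switching at step $s$ satisfy

$$|\zeta^s|\lesssim e_s^{1-2a}|z^s|,\qquad |g^s|\lesssim e_s^{1-2b}|u^s|, \tag{18}$$

and, if $s\ge2$,

$$|z^{s-1}|\lesssim e_{s-1}^{1-2\bar a}|\zeta^{s-1}|,\qquad |u^{s-1}|\lesssim e_{s-1}^{1-2\bar b}|g^{s-1}|. \tag{19}$$

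Consider a pair governed by $J_q$ at step $k$. Every coordinate contributes a nonnegative term to $E_k$.

- Suppose its exact value is nonzero, hence bounded away from zero on $K$. By (3), its primal and dual half-differences are comparable, and both are $\lesssim e_k^{1/2}$.
- Suppose its exact value is zero. Then both noisy values are $\lesssim e_k^{1/q}$ in modulus. By (3), for $q\ge2$ the dual half-difference is at most $Ce_k^{1-2/q}$ times the primal one. For $q<2$ the primal one is at most $Ce_k^{1-2/q'}$ times the dual one.

By the definition of switching, these are the claimed estimates. For an unknown pair in (Q), they hold because $z^k=0$ for $k<s$ and $z^k=\zeta^k$ for $k\ge s$.

*Step 2: the case $\theta=1$.* Here all $e_k$ have a common value $e$. By induction $\zeta_1^k\ge0$: a negative value would make $z_1^k,u_1^k,g_1^k$ negative, contradicting (12).

If $z_1^N\le e^a/2$, then $u_1^N\le-\varepsilon/2$, and (19) gives $-g_1^N\gtrsim e^{\bar b}$. Then $\zeta_1^N\gtrsim e^{1-a}$ by (12), and $z_1^N\gtrsim e^a$ by (18). This proves the lemma for $\theta=1$.

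From now on $\theta<1$, so $e_{k-1}=o(e_k)$ and $a+\bar b<1$. Put

$$\phi_1=-\lambda_1\sigma_1g_1^1,\qquad\phi_k=\zeta_k^{k-1}\quad(2\le k\le N).$$

*Step 3: if $|\phi_k|\asymp e_k^{1-a}$, then $|z_k^k|\gtrsim e_k^a$.* Multiplying (12) by $z_i^k$ and summing gives

$$F_k:=\sum_i\zeta_i^kz_i^k+\lambda_k\sum_{i\ge2}g_i^ku_i^k=\sum_i\zeta_i^{k-1}z_i^k-\lambda_k\sigma_1g_1^kz_1^k. \tag{20}$$

By monotonicity, every summand in the definition of $F_k$ is nonnegative.

For $k\ge2$ and $i\ne k$ we have $|\zeta_i^{k-1}z_i^k|\lesssim(e_{k-1}e_k)^{1/2}$. This follows from Step 1 in each case:

- in (P) with $p\ge2$, $\bar a=\frac12$ and the exact $m_i^k$ is nonzero;
- in (P) with $p<2$, $a=\frac12$ and the exact $m_i^{k-1}$ is nonzero;
- in (Q), $z_i^k=0$ for $i>k$, and $\zeta_i^{k-1}=z_i^{k-1}$ for $i<k$.

For $k\ge2$, the last term of (20) is $O(e_1^{1-a-\bar b}e_k^{a+\bar b})=o(e_k)$. Since also $F_1=\phi_1z_1^1$, we obtain for every $k$

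$$F_k=\phi_kz_k^k+o(e_k). \tag{21}$$

On the other hand, (12) gives

$$\phi_k=\zeta_k^k+\lambda_k\sigma_kg_k^k-\lambda_k\beta_kg_{k+1}^k,$$

where the middle term is omitted for $k=1$. Put $T=F_k/e_k$. By (18) and (17), the first two terms are $\lesssim e_k^{1-a}T^{1/2}$ in modulus. Lemma 2.2, applied to the numbers $\rho_{k+1}^\pm$, gives $|g_{k+1}^k|\lesssim F_k^{\bar b}$. So the third term is $\lesssim e_k^{1-a}T^{\bar b}$ in modulus.

Thus $1\lesssim T^{1/2}+T^{\bar b}$, that is, $F_k\gtrsim e_k$. Now (21) proves the claim.

*Step 4: if $k<N$ and $|z_k^k|\gtrsim e_k^a$, then $|\phi_{k+1}|\asymp e_{k+1}^{1-a}$.* Sum (12) for $i=k+1$ over the first $k$ steps. Using $|g_i^l|\lesssim e_l^{\bar b}$, we get

$$\phi_{k+1}=-\lambda_k\sigma_{k+1}g_{k+1}^k+o(e_{k+1}^{1-a}).$$

With $P=|\phi_{k+1}|/e_{k+1}^{1-a}$, this yields $P\lesssim1$ and $|g_{k+1}^k|\lesssim(P+o(1))e_k^{\bar b}$. By (19),

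$$\begin{aligned}e_k^{1-\bar b}\lesssim\beta_k|z_k^k|&\le|u_{k+1}^k|+\sigma_{k+1}|z_{k+1}^k|\\&\lesssim e_k^{1-\bar b}\Big(P+o(1)+P\,e_{k+1}^{2(1-a)}e_k^{-2\bar a}\Big).\end{aligned}$$

The first inequality in (17) now gives $P\gtrsim1$.

*Step 5: induction.* If $|z_1^1|\le e_1^a/2$, then $|u_1^1|\ge\varepsilon/2$. By (19), $|g_1^1|\asymp e_1^{\bar b}$, so $|\phi_1|\asymp e_1^{1-a}$ and Step 3 applies. In either case $|z_1^1|\gtrsim e_1^a$. Alternating Steps 4 and 3 gives $|z_N^N|\gtrsim e_N^a=\varepsilon^{\alpha_N}$. ∎

### 5.3. Proofs of Theorems 5.1 and 5.2

Multiplying $A$ and the data by $\kappa>0$ has the same effect as multiplying the multipliers by $\kappa^r$. We may therefore construct a chain for $\kappa^rK$ and rescale it. Choosing first $\kappa$ and then $t$ small, we obtain a *block* for $(N,K)$ whose *size* $\|A\|+\|x^\dagger\|+\|\xi_0\|$ is as small as desired, uniformly in $\varepsilon$.

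A direct sum of blocks with summable sizes is a problem in the above sense. For given multipliers, (5) decouples into the iterations of the blocks. By (15), the distance of any vector from $\mathcal E$ is at least the value of $|z_d|$ in any block.

**Proof of Theorem 5.1.** Enlarge $\mathcal C$ to a countable dense set. List the elements $(\lambda^{(n)},N_n)$ of $\mathcal C\times\mathbb N$ so that each occurs infinitely often. For the $n$-th element take a block of size at most $2^{-n}$. By Lemma 5.5, we can fix its $\varepsilon$ so that its data perturbation $h_n$ satisfies $\|h_n\|\le2^{-n}$ and

$$|z_d^{N_n}|>\omega(\|h_n\|)\|h_n\|^{\alpha_{N_n}}$$

for $\lambda=\lambda^{(n)}$. By continuity, this inequality holds on an open set $O_n\ni\lambda^{(n)}$. The direct sum of these blocks and the set

$$\mathcal G=\bigcap_{k,l\ge1}\ \bigcup_{n\ge l,\ N_n=k}O_n$$

have the required properties. ∎

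**Proof of Theorem 5.2.** Fix $n$. For each $N\le n$, cover $[1/n,n]^N$ by finitely many closed cubes satisfying (16). Take one block for each cube, with total size at most $2^{-n}$.

Use a common $\varepsilon$ in these finitely many blocks, and let $h_n$ be the sum of their data perturbations. Its norm is a fixed multiple of $\varepsilon$. By Lemma 5.5, for sufficiently small $\varepsilon$, (10) holds for all the stated $k$ and $\lambda$. Finally, take the direct sum over $n$. ∎

## 6. Multipliers of bounded sum

For the penalty of (Q) and a Hilbert data space with $r=2$, the propagated noise is at most $\|A\|\Lambda_k\delta$. Indeed, $W_k=\sum_{l\le k}\lambda_l\Delta\rho_l$ satisfies $\langle W_k,A\Delta x_k\rangle\le0$, whence $\|W_k\|\le\|W_{k-1}\|+\lambda_k\delta$. Moreover $\|\Delta x_k\|\le\|A^*W_k\|$. No such bound survives for $r<2$.

**Theorem 6.1.** *In setting (Q) there are a problem and a constant $c>0$ with the following property. For every $n\ge2$ there are multipliers with $\Lambda_n=3/4$ and a vector $h_n$ such that*

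$$\|h_n\|\le\exp\big(-c\,(r'/2)^n\big),\qquad\operatorname{dist}\big(x_n(y+h_n,\lambda),\mathcal E\big)\ge c.$$

**Proof.** We use one infinite chain, in which the perturbation travels towards cell $1$. Recall that $\theta=2/r'$.

*Step 1: constants.* Put $t_i=2^{-i}$ and $G_i=t_i^{2r}/16$. By (3), there is $L=L(r)$ such that

$$|J_r(v+u)-J_r(v-u)|\le2L^i|u|\quad\text{whenever }|v|\ge t_iG_i^{1/(r-1)}. \tag{22}$$

Choose $B$ so that $\sigma_i:=B^{-i}\le\min\{G_i/2,\,L^{-i}/6\}$ for all $i\geq 1$. Choose $H$ with $H-H^{r/2}\ge1$ and $8(2H)^{r-1}\le H$. Given $Z_1>0$, define

$$4Z_i=\tfrac34t_{i+1}\sigma_iZ_{i+1}^\theta,\qquad\beta_i=Z_i^{2/r-1}.$$

Then $\theta\ln Z_{i+1}=\ln Z_i+O(i)$, so $\theta^{i-1}\ln Z_i\le\ln Z_1+C$. Taking $Z_1$ small, we can therefore ensure for all $i$ that

$$\ln Z_i\le\tfrac12\theta^{1-i}\ln Z_1,\quad HZ_{i+1}\le Z_i,\quad\beta_i\le\sigma_i,\quad 2HZ_i^{2/r}\le Z_i\le\tfrac13. \tag{23}$$

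*Step 2: the problem.* Replace (11) by

$$\rho_i^\pm=t_i(v_i-w_i)\pm u_i,\qquad t_i(m_i-t_i),\qquad t_i(v_i-t_i),$$

where now $u_i=\sigma_iz_i-\beta_{i+1}z_{i+1}$. The entries of $A$ are summable, so $A$ is compact. It is injective because $u=0$ implies $|z_{i+1}|\ge|z_i|$ for all $i$. All entries of $x^\dagger$ in cell $i$ equal $t_i$, and $\|y\|\le2/3$.

Start from $\mu_i^0=-t_i^{2r}/2$, $\gamma_i^0=-t_i^{2r}$ and $\nu_i^0=\zeta_i^0=0$, so that $x_0=0$. Property (15) remains valid. In (13) and (14), $J_r(t-\cdot)$ becomes $t_i^rJ_r(t_i-\cdot)$, and $\psi_i$ acquires a factor $t_i$. With $g_0=0$, (12) becomes

$$\zeta_i^k=\zeta_i^{k-1}-\lambda_k(\sigma_ig_i^k-\beta_ig_{i-1}^k). \tag{24}$$

Given $n$, perturb the data by subtracting $\varepsilon=HZ_n^{2/r}$ from $u_{n-1}$. By (23), $\|h_n\|\le Z_n$, which has the asserted decay.

Call step $n+1-i$ *stage* $i$. Use the multiplier $\frac32t_n$ at stage $n$, and $\frac34t_i$ at stage $i<n$. The multipliers up to stage $i$ then sum to $\frac32t_i$.

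*Step 3: timing.* For exact data, $\mu_i\le-2G_i$ at all steps before stage $i$. From stage $i$ on, $\mu_i\ge G_i$. Indeed, $\mu_i$ is increasing, so either $\mu_i>t_i/4$ or (13) gives $\mu_i\ge(\frac9{16}-\frac12)t_i^{2r}$.

For noisy data the residual norm is at most $1$. Thus $|g_i|\le1$, and $|\zeta_i|\le\sigma_i+\beta_i\le G_i$ by (24). The exact values of $\mu_i$ therefore still solve (13), whose solution is unique for given $\zeta_i$. Consequently,

$$z_i=0\ \text{ before stage }i,\qquad z_i=\zeta_i\ \text{ from stage }i\text{ on}. \tag{25}$$

For given $u_i$, (14) is the optimality system of a strictly convex problem in $(v_i,w_i)$. Before stage $i$ its solution has $v_i=w_i=\nu_i=0$, whatever $u_i$ is. So $g_i=J_ru_i$ at those steps.

At stage $i<n$, put $D=|v_i-w_i|$. By (4), $w_i\le|\psi_i|\le D^{r-1}$. Either $v_i>t_i/4\ge4G_i$, or

$$v_i\ge\gamma_i\ge\big(\tfrac9{16}-\tfrac14\big)t_i^{2r}-|\psi_i|.$$

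In both cases $D+2D^{r-1}\ge4G_i$, so $D^{r-1}\ge G_i$. By (22),

$$\sigma_i|g_i|\le|u_i|/6\qquad\text{at stage }i<n. \tag{26}$$

*Step 4: amplification.* Let $P_i$ be the $\ell^2$ norm of $z$ at stage $i$, and let $\phi_i$ be the value of $\zeta_i$ at stage $i+1$. Multiply (24) by $z_i^k$ and sum over the cells. We have $g_lu_l\ge0$, and $g_{n-1}(u_{n-1}+\varepsilon)\ge-\varepsilon^r$ by (4). With (25), this gives

$$P_n\le\varepsilon^{r/2}=H^{r/2}Z_n,\qquad P_i\le P_{i+1}+|\phi_i|+\varepsilon^{r/2}\quad(i<n). \tag{27}$$

We show by downward induction that, for $i<n$,

$$4Z_i\le\phi_i\le HZ_i,\qquad P_{i+1}\le2HZ_{i+1}. \tag{28}$$

At stage $n$, (27) shows that $V=(\beta_nz_n+\varepsilon)/Z_n^{2/r}$ lies in $[1,2H]$. Since $\phi_{n-1}=8Z_{n-1}V^{r-1}$, (28) holds for $i=n-1$.

Assume (28) for some $i$. By (27) and (23),

$$P_i\le\phi_i+3Z_i\le2\phi_i\le2HZ_i.$$

Hence $|u_i|\le P_i+\varepsilon\le3\phi_i$ at stage $i$. By (24)–(26), at that stage

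$$z_i+\tfrac34t_i\beta_i^rJ_rz_i\ge\phi_i/2\ge2Z_i,$$

where the second term is absent for $i=1$. Since $\beta_i^rZ_i^{r-1}=Z_i$, we obtain $Z_i\le z_i\le2HZ_i$.

If $i\ge2$, then $\zeta_{i-1}$ vanishes before this stage, and (24) gives

$$\phi_{i-1}=\tfrac34t_i\sigma_{i-1}(\beta_iz_i)^{r-1}=4Z_{i-1}(z_i/Z_i)^{r-1}.$$

This proves (28) for $i-1$.

At stage $1$, which is step $n$, we have $z_1\ge Z_1$. All elements of $\mathcal E$ have $z_1=0$, and $Z_1$ does not depend on $n$. ∎

## 7. Conclusions

For power penalties and power data terms in Lebesgue spaces, formula (2) is the exact worst-case Hölder exponent of the $k$-th nIT iterate. It is independent of $k$ precisely when $p=2$, $r=2$ or $p<2<r$. The experiments in [1] use Hilbert data spaces, for which $\theta=1$. For the nonnegative quadratic penalty with $r<2$, the geometric loss can affect every admissible run, so the freedom in the range condition does not remove it.

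Two questions remain open. Theorem 5.1 covers a dense $G_\delta$ set of multipliers, and we do not know whether one problem in setting (P) can be this unstable for all of them. We also do not know how much of the loss occurs for specific operators, such as convolutions.
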